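# Sharp Thresholds for the Envelope Dimension in Gaussian Tensor Response Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor envelope model of Li and Zhang assumes that, along each mode of the response, the regression coefficient lies in a low-dimensional reducing subspace of the error covariance. We determine, up to constant factors, how much data it takes to test this assumption and to select the dimension. We assume normal errors, unknown Kronecker factors with eigenvalues bounded away from zero and infinity, a fixed number of predictors, and a fixed hypothesized dimension $u$. The matricized coefficient has rank $\rho\le u$ and comparable nonzero singular values.

Consider a mode of length $r$, with $N$ fibers in the whole sample. For a strong signal, a departure of fixed size involving eigenvalues $\Delta$ apart becomes detectable at
$$N\Delta^2\asymp r^{1-1/(2d)},\qquad d=u-\rho+1 .$$
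We also find the threshold for weaker signals. It is attained by a polynomial-time test that needs only a fixed number of subjects. The strong-signal lower bound holds even when the coefficient is known. When the envelope is larger than the span of the coefficient, there is a polynomially wide regime in which its dimension can be recovered but its additional directions cannot.

## 1 Introduction

Imaging studies often record a large array on each of a few subjects. Li and Zhang (2015) proposed to regress such an array on covariates under a *generalized sparsity principle*: along each mode, all but a few linear combinations of the response are unaffected by the predictors and independent of the remaining combinations. The retained combinations span the *envelope*. Their efficiency theory takes the envelope dimensions as given, and they identify these dimensions as the main tuning parameters of the method.

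Since the principle always holds at full dimension, its whole content is that the dimensions are small. Checking the model and selecting its dimensions are therefore the same problem. It is not a rank problem, because the envelope dimension also counts how many eigenspaces of the covariance the coefficient meets. We ask when it can be solved, allowing the array to be large and the number of subjects to stay fixed.

Three lines of research are related. The first selects envelope dimensions by likelihood ratio tests or information criteria (Cook et al., 2010; Schott, 2013; Eck and Cook, 2017), and the 2017 journal version of Li and Zhang's paper gives such a criterion for tensors. The closest result is the selection consistency of Zhang and Mai (2018), with the response dimension fixed and the sample size diverging. To our knowledge, no optimal threshold has been established, even for a vector response.

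The second line concerns high-dimensional covariances. Franks et al. (2021) and He and Cheng (2026) give guarantees for estimating Kronecker factors, and Koltchinskii (2021) treats smooth functionals of a covariance. Kong and Valiant (2017, 2018) showed that products of independent samples can estimate spectral moments with fewer observations than dimensions. We use their idea.

The third line counts point sources or mixture components from blurred data (Donoho, 1992; Wu and Yang, 2020; Liu and Zhang, 2021). There, moment matching produces exponents that depend on the number of components. In our problem the blur comes from the random eigenvectors of a sample covariance, and a lower bound must account for that entire matrix.

In this article we show that two indices decide the problem. Let $\tau$ be the standardized signal strength, and let the matricized coefficient be $r\times q$. The indices are
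$$
I_1=\frac{\tau^2}{\sqrt{rq}},\qquad
I_2(d)=\frac{\min(\tau^2,r)}{\sqrt r}\,\min\Big(1,\frac{N\Delta^2}{r}\Big)^{d}. \tag{1}
$$
In the Gaussian class defined in Section 3, the hypothesis that the dimension is at most $u$ can be tested when both indices are large, with $d=u-\rho+1$. It cannot be tested when either tends to zero. The first index is the familiar one for detecting a low-rank matrix. The second is new, and its exponent changes with every additional envelope dimension.

The contributions are threefold. First, we construct a test that attains (1). It requires no Grassmann optimization, no estimate of the other Kronecker factors, and no gap between material and immaterial eigenvalues. Second, we prove the matching lower bound over all tests, by a recursion that removes one observed direction at a time. Third, we show that counting the envelope's directions can be polynomially easier than finding them.

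Section 2 reviews the model and Section 3 formulates the hypotheses. Section 4 gives the procedure, Section 5 the theory, and Section 6 a discussion. The proofs are in the Supplementary Materials at the end.

## 2 Preparations

### 2.1 Notation

For a tensor $B$, the matrix $B_{(k)}$ has the mode-$k$ fibers of $B$ as its columns. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j(\cdot)$ for the $j$th largest singular value. Total variation distance is denoted by TV.

### 2.2 The tensor envelope model

The responses $Y_i\in\mathbb R^{r_1\times\cdots\times r_m}$, with $m\ge1$, satisfy
$$
Y_i=B\,\bar\times_{m+1}X_i+\varepsilon_i,\qquad
\operatorname{vec}(\varepsilon_i)\overset{\rm iid}\sim N(0,\Sigma_m\otimes\cdots\otimes\Sigma_1),\qquad i=1,\dots,n. \tag{2}
$$
Here $\bar\times_{m+1}$ contracts the last mode of $B$ with $X_i\in\mathbb R^p$. The design $\mathbb X=(X_1,\dots,X_n)$ is fixed and has rank $p$.

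The mode-$k$ envelope $\mathcal E$ is the smallest reducing subspace of $\Sigma_k$ that contains $\operatorname{span}(B_{(k)})$. Let $U$ be an orthonormal basis of this span, and let $\Pi_\lambda$ be the eigenprojections of $\Sigma_k$. Then (Cook et al., 2010)
$$
\mathcal E=\bigoplus_\lambda\operatorname{span}(\Pi_\lambda U),\qquad
u_k=\dim\mathcal E=\sum_\lambda\operatorname{rank}(\Pi_\lambda U).
$$
We call $\lambda$ *material* if $\Pi_\lambda U\neq0$. The tensor envelope is the Kronecker product of the $m$ mode envelopes, so we treat one mode at a time.

## 3 Models and Hypotheses

### 3.1 Canonical form

Fix the mode $k$, and put
$$
r=r_k,\qquad q=p\prod_{j\ne k}r_j,\qquad N=n\prod_{j\ne k}r_j .
$$
From now on $\Sigma$ denotes $\Sigma_k$. Let $\Psi$ be the Kronecker product of the other factors, scaled to have average eigenvalue one. If $m=1$, then $\Psi=1$.

Let $\theta$ be the $r\times q$ matricization of $B\times_{m+1}(\mathbb X\mathbb X^T)^{1/2}$. It has the same span as $B_{(k)}$. An orthogonal transformation of the subjects turns the data into a matrix $Y=\theta+Z$ and $n-p$ residual matrices, all independent. Each residual is centered matrix normal, with row covariance $\Sigma$ and column covariance $\Psi$. The matrix $Z$ is distributed as $p$ residuals placed side by side.

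**Definition 1.** Fix $\kappa\ge2$. The class $\mathcal C(\tau,\rho)$ consists of the models (2) in which the eigenvalues of $\Sigma$ and $\Psi$ lie in $[1/\kappa,\kappa]$, and $\theta$ has rank $\rho\geq 1$ with nonzero singular values in $[\tau,\kappa\tau]$.

The envelopes of the other modes are unrestricted. We always assume $\rho\le\min(r,q)$.

### 3.2 Departures from generalized sparsity

A subspace with orthogonal projection $P$ reduces $\Sigma$ exactly when $\Pi_\lambda P\Pi_{\lambda'}=0$ for all $\lambda\ne\lambda'$. No finite sample can separate arbitrarily close eigenvalues. We therefore measure the failure of this condition at a resolution $\Delta>0$, by
$$
L_\Delta(P)=\sum_{|\lambda-\lambda'|\ge\Delta}\|\Pi_\lambda P\,\Pi_{\lambda'}\|_F^2 .
$$

**Definition 2.** Let $u\ge\rho$. The null hypothesis $\mathcal P_0(u)$ consists of the members of $\mathcal C(\tau,\rho)$ with $u_k\le u$. The alternative $\mathcal P_1(u,\Delta,\eta)$ consists of those for which $L_\Delta(P)\ge\eta$ for every subspace of dimension at most $u$ that contains $\operatorname{span}(\theta)$.

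By compactness, every member with $u_k>u$ belongs to the alternative for some $\Delta,\eta>0$. There is also a simple sufficient condition. Call the envelope *$(\Delta,\eta_0)$-resolved* if its distinct material eigenvalues are at least $\Delta$ apart and all nonzero singular values of the matrices $\Pi_\lambda U$ are at least $\eta_0$.

**Proposition 1.** A member of $\mathcal C(\tau,\rho)$ with a $(\Delta,\eta_0)$-resolved envelope of dimension greater than $u$ belongs to $\mathcal P_1\{u,\Delta,\eta_0^2/(u+1)\}$.

## 4 Testing and Selection

### 4.1 The test

Any function of $\Sigma$ maps the envelope into itself. Under the null hypothesis, applying such functions to the columns of $\theta$ therefore produces at most $u$ independent vectors. With powers of $\Sigma$, this is the Krylov description of an envelope (Cook et al., 2013).

We use functions of sample covariances that vary on the scale $\sqrt{r/N}$, built from random Fourier features (Rahimi and Recht, 2007). They are biased for the corresponding functions of $\Sigma$. However, their expectations are still *some* functions of $\Sigma$, so the bias cannot create an extra dimension.

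Assume $n\ge5p+2u$. The test uses a small constant $c_0\le1$ and a large constant $\omega$.

**Algorithm 1** (test of $u_k\le u$).

1. *Copy the signal.* Arrange $4p$ residuals into four $r\times q$ matrices. Combine $Y$ and these four using $\sqrt5$ times a $5\times5$ orthogonal matrix whose first column has all entries $5^{-1/2}$. This gives independent matrices $Y^{(l)}=\theta+Z^{(l)}$, $l=1,\dots,5$, where $Z^{(l)}$ is distributed as $\sqrt5Z$.

2. *Compress the signal.* Let $\widehat M=Y^{(1)T}Y^{(2)}$ if $q\le r$, and $\widehat M=Y^{(1)}Y^{(2)T}$ otherwise. Put $\hat\tau^2=\sigma_1(\widehat M)$. Let $\widehat V$ contain the $\hat\rho$ right singular vectors whose singular values are at least $\hat\tau^2/(2\kappa^2)$. Reject if $\hat\rho>u$. Otherwise set
$$
V=\widehat V/\hat\tau\quad\text{if } q\le r,\qquad V=Y^{(3)T}\widehat V/\hat\tau^2\quad\text{if } q>r.
$$

3. *Filter the covariance.* Divide the remaining residuals into $2u$ batches of equal and maximal size. Each contains $N_0\asymp N$ fibers. Let $S_1,\dots,S_{2u}$ be the averages of the outer products of these fibers, and put $T=c_0\sqrt{N_0/r}$. For $\xi=(t,\vartheta)\in[0,1]\times[0,2\pi]$, define
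$$
f_\xi(S)=\sin(tTS+\vartheta I)\quad\text{if } T\ge1,\qquad f_\xi(S)=TS\quad\text{if } T<1 .
$$

4. *Count directions.* Draw $\xi_1,\dots,\xi_u$ independently and uniformly. Form the block matrices
$$
\widehat K=\Big[\prod_{j\in J}f_{\xi_j}(S_j)\,Y^{(4)}V\Big]_{J\subseteq\{1,\dots,u\}},\qquad
\widehat K'=\Big[\prod_{j\in J}f_{\xi_j}(S_{u+j})\,Y^{(5)}V\Big]_{J\subseteq\{1,\dots,u\}},
$$
with products taken in any fixed order. Let $\Lambda$ be the average of $\sigma_{u+1}(\widehat K^T\widehat K')$ over $r$ independent draws. Reject if
$$
\Lambda>\omega\sqrt r/\min(\hat\tau^2,r).
$$

For fixed $u$ the cost is polynomial in the size of the data. The algorithm does not use $\rho$, $\tau$, $\Delta$ or $\eta$.

### 4.2 The selector

Given an upper bound $\bar u$, let $\hat u_k$ be the first $u\in\{1,\dots,\bar u-1\}$ that Algorithm 1 does not reject. Set $\hat u_k=\bar u$ if there is none. Applying this rule to each mode selects all the dimensions of the tensor envelope.

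## 5 Theory

The indices $I_1$ and $I_2$ are those of (1). Unless stated otherwise, $d=u-\rho+1$.

### 5.1 Attainability

The first result holds in finite samples.

**Theorem 1.** Fix $\alpha\in(0,1)$, $p$, $u$ and $\kappa$, and let $n\ge5p+2u$. There are choices of $c_0$ and $\omega$, depending only on $(\alpha,p,u,\kappa)$, with the following property. For each $\eta>0$ there is $C=C(\alpha,p,u,\kappa,\eta)$ such that, for all $\rho\le u$:

(i) if $I_1\ge C$, Algorithm 1 rejects with probability at most $\alpha$ throughout $\mathcal P_0(u)$;

(ii) if also $I_2(d)\ge C$, it rejects with probability at least $1-\alpha$ throughout $\mathcal P_1(u,\Delta,\eta)$.

### 5.2 Optimality

We next show that both conditions are needed.

**Theorem 2.** Fix $\rho\le u$, $\kappa\ge2$ and $0<\eta\le4^{-u}/(u+1)$. Let $r\to\infty$, while $n$, the other mode lengths, $\tau$ and $\Delta\le1/(4u)$ vary arbitrarily. If $\min\{I_1,I_2(d)\}\to0$, then every sequence of tests satisfies
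$$
\liminf\Big\{\sup_{\mathcal P_0(u)}\Pr(\text{reject})+\sup_{\mathcal P_1(u,\Delta,\eta)}\Pr(\text{accept})\Big\}\ge1 .
$$
This remains true when the two hypotheses are restricted to $(\Delta,2^{-u})$-resolved envelopes of dimensions exactly $u$ and $u+1$. If $N\Delta^2=o(r^{1-1/(2d)})$, it remains true even when $B$ and $\Psi$ are revealed and $\Sigma$ is the identity on $\mathcal E^\perp$.

Thus, when $I_1$ is large, the critical resolution is of order
$$
\Delta_*=\sqrt{\frac rN}\,\left\{\frac{\sqrt r}{\min(\tau^2,r)}\right\}^{1/(2d)}, \tag{3}
$$
within the range $\Delta\le 1/(4u)$. The first factor is the resolution suggested by an operator-norm bound for the sample covariance. The second is the improvement available for counting dimensions.

Two cases deserve mention.

- **Balanced tensors.** Suppose $m\ge2$, all mode lengths are of order $r$, and $I_1\to\infty$. Then
$$\Delta_*\asymp n^{-1/2}\,r^{-(m-2)/2-1/(4d)} .$$
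This tends to zero with $n$ fixed, even for a square matrix response.

- **Vector responses.** Suppose $m=p=1$, $\tau^2\asymp n$, and $\Delta\le 1/(4u)$ is fixed. Then the critical sample size for testing dimension $u$ is
$$n\asymp r^{1-1/(2u+2)} .$$
It is $r^{3/4},r^{5/6},r^{7/8},\dots$ for $u=1,2,3,\dots$. At all these sample sizes the residual covariance is singular, so the usual envelope likelihood cannot be maximized.

The two theorems also settle selection.

**Corollary 1.** Fix $\bar u$, $p$, $\kappa$, $\eta_0$ and $\alpha$, and let $n\ge5p+2\bar u$. Consider members of $\mathcal C(\tau,\rho)$ with a $(\Delta,\eta_0)$-resolved envelope of dimension $u_k\le\bar u$.

(i) If $I_1$ and $I_2(u_k-\rho)$ exceed a constant, then $\Pr(\hat u_k=u_k)\ge1-\bar u\alpha$.

(ii) Suppose $u_k>\rho$, $\Delta\le1/(4\bar u)$ and $\eta_0\le2^{-\bar u}$. If either index tends to zero as $r\to\infty$, no selector has worst-case success probability above $1/2+o(1)$ over such envelopes of dimensions $u_k-1$ and $u_k$.

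### 5.3 Dimension versus subspace

Likelihood-based criteria fit an envelope for each candidate dimension. The next result shows that the dimension can be recoverable when no fitted envelope is accurate. Let $\mathcal W$ be the part of $\mathcal E$ orthogonal to $\operatorname{span}(\theta)$, with projection $P_{\mathcal W}$.

**Theorem 3.** Let $\rho<u$, $r\ge4u$ and $\Delta\le1/(4u)$. Let $\widehat P$ be any estimated projection of rank $u$, which may use $B$ and $\Psi$. There is a member of $\mathcal C(\tau,\rho)$ with a $(\Delta,2^{-u})$-resolved envelope of dimension $u$ for which
$$
E\|\widehat PP_{\mathcal W}\|_F^2\le C_u\,(N\Delta^2+1)/r .
$$

A correct estimate would give the value $u-\rho$. Suppose then that $u_k>\rho$, $I_1\to\infty$, $\tau^2\ge r$, and
$$
r^{1-1/\{2(u_k-\rho)\}}\ll N\Delta^2\ll r .
$$
Over resolved envelopes, the number of additional directions can be found with probability arbitrarily close to one. Yet in the worst case, every estimate is asymptotically orthogonal to all of them.

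## 6 Discussion

Within the class studied here, the generalized sparsity principle can be checked with a fixed number of subjects, because the other modes of the tensor supply replication. The difficulty depends on how far the envelope dimension exceeds the rank of the coefficient. In the matrix examples that Li and Zhang simulated from the envelope model, the two are equal. That is the first and easiest level of the hierarchy (3).

The results have several limits. The quantities $u$, $\eta$ and $\kappa$ are fixed, and we do not claim the best dependence on them. Normality is used in both bounds. The constants $c_0$ and $\omega$ are not calibrated for practice, and we report no numerical experiments. The necessity of $I_1$ uses the freedom in the other modes, so further structure there could weaken that condition. The recursive construction behind $I_2$ does not use this freedom. Finally, our target is the true dimension, which need not be the working dimension that minimizes the risk of an estimator of $B$.

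## Supplementary Materials: Proofs

Write $s=\min(\tau^2,r)$ and $\epsilon=N\Delta^2/r$. Constants $c,C>0$ may change from line to line, and depend only on the quantities fixed in the statement being proved. We use standard Gaussian matrix norm bounds (Vershynin, 2018), and the Gaussian Poincaré, Efron–Stein and entropy duality inequalities (Boucheron et al., 2013).

### A. Proof of Proposition 1

Let $\Pi_l$ run over the material eigenprojections. Let $V_l$ be an orthonormal basis of $\operatorname{span}(\Pi_lU)$, of dimension $\rho_l$. Take a projection $P$ of rank at most $u$ with $PU=U$, and put $e_l^2=\sum_{l'\ne l}\|\Pi_lP\Pi_{l'}\|_F^2$. Then $\sum_le_l^2\le L_\Delta(P)$, and
$$
(I-\Pi_lP\Pi_l)\Pi_lU=\sum_{l'\ne l}\Pi_lP\Pi_{l'}U .
$$
Hence $\|(I-\Pi_lP\Pi_l)V_l\|_F\le e_l/\eta_0$, so $\operatorname{tr}\{V_l^T(I-P)V_l\}\le\sqrt{\rho_l}\,e_l/\eta_0$. Summing over $l$ gives
$$
u_k-u\le\sqrt{u_kL_\Delta(P)}/\eta_0 .
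$$
The result follows because $(u_k-u)^2/u_k\ge1/(u+1)$. ∎

### B. Proof of Theorem 1

**Lemma 1.** If $I_1$ is large enough, the following hold with probability at least $1-\alpha/2$: $\hat\rho=\rho$; $c\tau\le\hat\tau\le C\tau$; all $\rho$ singular values of $\theta V$ lie in $[c,C]$; and $\|V\|^2\le C/s$.

*Proof.* Let $M=\theta^T\theta$ if $q\le r$, and $M=\theta\theta^T$ otherwise. For $q\le r$, the terms of $\widehat M-M$ that are linear in the noise have expected norm at most $C\tau\sqrt q$. Conditioning on $Z^{(1)}$ gives
$$E\|Z^{(1)T}Z^{(2)}\|\le C\sqrt q\,E\|Z^{(1)}\|\le C\sqrt{rq}.$$
The other case follows by transposition. Thus, for $I_1\ge1$,
$$
E\|\widehat M-M\|\le C\big\{\tau\sqrt{\min(r,q)}+\sqrt{rq}\big\}\le C\tau^2I_1^{-1/2}.
$$
For large $I_1$, with probability at least $1-\alpha/4$ this error is below any prescribed small multiple of $\tau^2$. Weyl's inequality then gives the claims about $\hat\rho$ and $\hat\tau$. It also places the singular values of $M\widehat V$ in $[\tau^2/2,\kappa^2\tau^2]$.

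If $q\le r$, then $M\widehat V=\theta^T(\theta\widehat V)$. The singular values of $\theta\widehat V$ therefore lie in $[\tau/(2\kappa),\kappa\tau]$, and $\|V\|=1/\hat\tau$.

If $q>r$, then $\hat\tau^2\theta V=M\widehat V+\theta Z^{(3)T}\widehat V$. With conditional probability at least $1-\alpha/4$, the last term has norm at most $C\tau$, and $\|Z^{(3)T}\widehat V\|\le C\sqrt q$. Since $\tau^2=I_1\sqrt{rq}\ge I_1r$, the last term is negligible, and $\|V\|\le C(\tau+\sqrt q)/\tau^2\le C/\sqrt r$. ∎

**Lemma 2.** Let $S$ be one of the $S_j$, and let $F=f_\xi(S)$. If $c_0$ is small enough in terms of $\kappa$, then:

(i) for each $\xi$, $EF=\sum_\lambda\varphi_\xi(\lambda)\Pi_\lambda$ for some real numbers $\varphi_\xi(\lambda)$, and $\|E(F^2)\|\le C$;

(ii) for each $\xi$ and all vectors $a,b$, $\operatorname{var}(a^TFb)\le C\|a\|^2\|b\|^2/r$;

(iii) for all eigenvalues $\lambda,\lambda'$ of $\Sigma$,
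$$E_\xi\{\varphi_\xi(\lambda)-\varphi_\xi(\lambda')\}^2\ge c\min(1,T|\lambda-\lambda'|)^2 .$$

*Proof.* Diagonalizing $\Psi$, we may write
$$
S=\Sigma^{1/2}(I+W)\Sigma^{1/2},\qquad W=GDG^T/N_0-I .
$$
Here $G$ is an $r\times N_0$ standard normal matrix, and $D$ is diagonal with entries in $[1/\kappa,\kappa]$ that average to one. The law of $W$ is orthogonally invariant. Also $ES=\Sigma$, and $\operatorname{var}(a^TSb)\le C/N_0$ for unit vectors $a,b$.

If $T<1$, then $\varphi_\xi(\lambda)=T\lambda$, and (ii) and (iii) are immediate. For a unit vector $a$, we have $E\|Fa\|^2\le CT^2(1+r/N_0)\le C$, which gives (i).

Now let $T\ge1$, so that $N_0\ge r$. Clearly $\|F\|\le1$. The matrix $EF$ commutes with every orthogonal matrix that commutes with $\Sigma$. It is therefore scalar on each eigenspace, proving (i).

The derivative of $e^{iaS}$ in a symmetric direction $H$ is $ia\int_0^1e^{iaxS}He^{ia(1-x)S}dx$. Consequently, in operator norm, $f_\xi$ is $T$-Lipschitz and its derivative is $T^2$-Lipschitz. For unit vectors $a,b$, the gradient of $a^TFb$ with respect to $G$ has Frobenius norm at most $CT\|G\|/N_0$. The Poincaré inequality bounds the variance by $CT^2/N_0\le C/r$, proving (ii).

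For (iii), regard the bias
$$
\beta(\Sigma)=Ef_\xi(\Sigma+\Sigma^{1/2}W\Sigma^{1/2})-f_\xi(\Sigma)
$$
as a function on the convex set of symmetric matrices with spectrum in $[1/\kappa,\kappa]$. Bernstein's inequality on a net of the unit sphere gives $E\|W\|\le C\sqrt{r/N_0}=Cc_0/T$, with $C$ depending only on $\kappa$. Hence $\|\beta(\Sigma)\|\le Cc_0$.

The matrix square root has bounded derivative on this set. So the derivative of $\beta$ has norm at most $C(T^2+T)E\|W\|\le Cc_0T$. Moreover $\beta(O\Sigma O^T)=O\beta(\Sigma)O^T$ for every orthogonal $O$.

Let $b(\lambda)$ be the eigenvalue of $\beta(\Sigma)$ on the $\lambda$-eigenspace. Choose $O$ to interchange unit eigenvectors for $\lambda$ and $\lambda'$ and to fix their orthogonal complement. It moves $\Sigma$ by $|\lambda-\lambda'|$, and it moves $\beta(\Sigma)$ by $|b(\lambda)-b(\lambda')|$. Therefore
$$
|b(\lambda)-b(\lambda')|\le Cc_0\min(1,x),\qquad x=T|\lambda-\lambda'| .
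$$
On the other hand,
$$
E_\xi\{f_\xi(\lambda)-f_\xi(\lambda')\}^2=1-\frac{\sin x}{x}\ge\frac{\min(1,x)^2}7 .
$$
Since $\varphi_\xi=f_\xi+b$, the triangle inequality in $L^2(\xi)$ proves (iii) for small $c_0$. ∎

Condition from now on on $Y^{(1)},Y^{(2)},Y^{(3)}$, within the event of Lemma 1. Put
$$
\Phi_j=\sum_\lambda\varphi_{\xi_j}(\lambda)\Pi_\lambda,\qquad
K=\Big[\prod_{j\in J}\Phi_j\,\theta V\Big]_{J\subseteq\{1,\dots,u\}} .
$$
By Lemmas 1 and 2, $\|\Phi_j\|\le C$ and $\|K\|\le C$.

**Lemma 3.** Under $\mathcal P_0(u)$, $\sigma_{u+1}(K)=0$. Under $\mathcal P_1(u,\Delta,\eta)$, $E_\xi\,\sigma_{u+1}(K)^2\ge c\min(1,\epsilon)^d$.

*Proof.* All columns of $K$ lie in $\mathcal E$, which proves the first claim.

For the second we adapt the staircase construction of control theory (Paige, 1981). Start from $\Gamma_0=\operatorname{span}(\theta V)=\operatorname{span}(\theta)$. For $j\le d$, suppose that $\Gamma_{j-1}$ has dimension $\rho+j-1\le u$ and depends only on $\xi_1,\dots,\xi_{j-1}$. Let $P$ be its projection, and put $e_j=\|(I-P)\Phi_jP\|$. Then
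$$
2u\,e_j^2\ge\|\Phi_jP-P\Phi_j\|_F^2=\sum_{\lambda,\lambda'}\{\varphi_{\xi_j}(\lambda)-\varphi_{\xi_j}(\lambda')\}^2\,\|\Pi_\lambda P\Pi_{\lambda'}\|_F^2 .
$$
Lemma 2(iii), Definition 2 and $T^2\Delta^2\asymp\epsilon$ give
$$
E(e_j^2\mid\xi_1,\dots,\xi_{j-1})\ge c\min(1,\epsilon). \tag{4}
$$
If $e_j>0$, choose a unit vector $x\in\Gamma_{j-1}$ attaining the norm, and form $\Gamma_j$ by adjoining $g=(I-P)\Phi_jx/e_j$. If $e_j=0$, adjoin any new direction.

Suppose all the $e_j$ are positive. Let $K_j$ collect the blocks of $K$ with $J\subseteq\{1,\dots,j\}$. Up to column order, $K_j=[K_{j-1},\Phi_jK_{j-1}]$. Let $\ell_j$ be the least number such that each unit vector of $\Gamma_j$ equals $K_jv$ for some $\|v\|\le\ell_j$. Lemma 1 gives $\ell_0\le C$. The identity $g=(\Phi_jx-P\Phi_jx)/e_j$ and the bound $e_j\le C$ give $\ell_j\le C\ell_{j-1}/e_j$.

If a unit vector $z$ equals $K_dv$, then $1=v^TK_d^Tz\le\|v\|\,\|K^Tz\|$. Since $\Gamma_d$ has dimension $u+1$, it follows that
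$$
\sigma_{u+1}(K)\ge1/\ell_d\ge c\,e_1\cdots e_d .
$$
The bound $\sigma_{u+1}(K)\ge c\,e_1\cdots e_d$ is trivial if some $e_j$ vanishes. Square it and apply (4) successively. ∎

*Completion of the proof.* Given $\xi_1,\dots,\xi_u$, the matrices $\widehat K$ and $\widehat K'$ are independent, and each has mean $K$. An entry of $\widehat K^T\widehat K'$ has the form $x^TF_1\cdots F_lx'$, with $l\le2u$ and all factors independent. By Lemma 1, the vectors $x$ and $x'$ have bounded means and covariances at most $(C/s)I$. So their expected squared norms are at most $Cr/s$. By Lemma 2(i), the same bound holds after multiplication by any of the independent factors $F_i$.

Apply the Efron–Stein inequality to this entry. The factors $x$ and $x'$ each contribute at most $(C/s)(r/s)$. By Lemma 2(ii), each $F_i$ contributes at most $(C/r)(r/s)^2$. Hence
$$
E\|\widehat K^T\widehat K'-K^TK\|\le C\sqrt r/s .
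$$
Averaging the bounded quantity $\sigma_{u+1}(K)^2$ over $r$ draws adds an expected error of at most $C/\sqrt r\le C\sqrt r/s$. Weyl's inequality now gives
$$
E\big|\Lambda-E_\xi\sigma_{u+1}(K)^2\big|\le C\sqrt r/s . \tag{5}
$$
The rejection threshold is of order $\omega\sqrt r/s$. Under the null hypothesis, Lemma 3, (5) and Markov's inequality bound the conditional rejection probability by $\alpha/2$ for large $\omega$. Under the alternative, $E_\xi\sigma_{u+1}(K)^2\ge cI_2(d)\sqrt r/s$. So the conditional acceptance probability is at most $\alpha/2$ for large $I_2(d)$. Adding the failure probability of Lemma 1 completes the proof. ∎

### C. Proof of Theorem 2

We construct priors on the two hypotheses whose data distributions have TV tending to zero. It suffices to do so along a further subsequence of any subsequence. If $I_2(d)\to0$ while $\epsilon$ is bounded below, then $\tau^2=o(\sqrt r)$, and so $I_1\to0$. Thus only two cases arise: $I_1\to0$, or both $I_2(d)\to0$ and $\epsilon\to0$.

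In both cases we take $\Psi=I$ and
$$
\theta=\tau\begin{pmatrix}I_{\rho-1}&0\\0&\gamma v^T\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}I_{\rho-1}&0\\0&I+\Delta A\end{pmatrix}, \tag{6}
$$
where $\gamma$ and $v$ are unit vectors and $0\preceq A\preceq2dI$. These parameters belong to $\mathcal C(\tau,\rho)$. The first $\rho-1$ rows of the data are independent of the others and have the same law throughout, so we discard them.

#### C.1 The case $I_1\to0$

Fix $A$ with eigenvalues $0,1,\dots,d$, each of multiplicity of order $r$. Draw independent uniform unit vectors in these eigenspaces. Let $\gamma$ be the normalized sum of the first $d$ vectors under the null prior, and of all $d+1$ under the alternative prior. Draw $v$ uniformly. The envelopes are $(\Delta,2^{-u})$-resolved, with dimensions $u$ and $u+1$, so Proposition 1 applies.

Compare either mixture with the law in which the remaining rows have mean zero. With primes denoting an independent draw, the second moment formula (Ingster and Suslina, 2003) gives
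$$
1+\chi^2=E\exp\{\tau^2\,\gamma^T(I+\Delta A)^{-1}\gamma'\;v^Tv'\}\le E\exp\{C\tau^4(v^Tv')^2/r\}\le(1-CI_1^2)^{-1/2}\to1 .
$$
We used that a coordinate of a uniform unit vector in $\mathbb R^l$ is sub-Gaussian with variance proxy $1/l$. Both mixtures approach the same law, as required.

#### C.2 A recursion for the case $\epsilon\to0$

Let $O$ be a Haar orthogonal matrix, and let $x_1,\dots,x_l$ be independent $N(0,I+\Delta A)$ vectors, independent of $O$. Define two laws:

- $\mathcal L(\mu,A)$ is the law of $O[y,x_1,\dots,x_l]$, where $y\sim N(\mu,I+\Delta A)$ is independent of the rest.
- $\mathcal L^*(\gamma,A)$ is the law of $O[\gamma,x_1,\dots,x_l]$, for a unit vector $\gamma$.

In the next lemma the dimension is $r-O(1)$ and $l\le N$. The matrices $A$ and $A'$ have bounded rank and lie between $0$ and $2dI$. Primes mark the second of the two laws being compared.

**Lemma 4.** Suppose $r\to\infty$, $\epsilon\to0$ and $\Delta\le1/(4d)$. The following statements hold for each fixed $i$.

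$(a_i)$, $i\ge0$. We have ${\rm TV}\{\mathcal L(\mu,A),\mathcal L(\mu',A')\}\to0$ if $\|\mu\|^2+\|\mu'\|^2=o(r)$ and
$$
\epsilon^i(\|\mu\|^2+\|\mu'\|^2)=o(\sqrt r),\qquad
\epsilon^{j/2}\,|\mu^TA^j\mu-\mu'^TA'^j\mu'|=o(\sqrt r)\quad(0\le j<2i).
$$

$(b_i)$, $i\ge1$. We have ${\rm TV}\{\mathcal L^*(\gamma,A),\mathcal L^*(\gamma',A')\}\to0$ if
$$
\epsilon^i(\|A\gamma\|^2+\|A'\gamma'\|^2)=o(r^{-1/2}),\qquad
\epsilon^{j/2}\,|\gamma^TA^j\gamma-\gamma'^TA'^j\gamma'|=o(r^{-1/2})\quad(1\le j<2i).
$$

*Proof.* Each statement has finitely many conditions and concerns arbitrary sequences. Once proved, it therefore extends to random parameters: if the conditions hold in probability, the expected TV tends to zero. We prove $(a_0)$, and then $(a_{i-1})\Rightarrow(b_i)\Rightarrow(a_i)$. The alternating rotations follow the bidiagonalization of a Gaussian matrix (Dumitriu and Edelman, 2002).

*Step 1: proof of $(a_0)$.* This is a weak-spike calculation, in the spirit of Onatski et al. (2013). Let $R$ be an orthonormal basis of a subspace of bounded dimension containing $\mu$ and the range of $A$. Each column of the data can be represented as $ORh$ plus standard normal noise, where
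$$h=\nu+Hg,\qquad H=(\Delta R^TAR)^{1/2},$$
and $g$ is standard normal. Here $\nu=R^T\mu$ for the first column, and $\nu=0$ for the others. Put $b=\|H\|^2\le2d\Delta\le1/2$.

Relative to pure standard normal noise, $1+\chi^2=E\prod\exp(h^T\Omega\tilde h)$. The product is over columns, tildes denote independent copies, and $\Omega=R^TO^T\tilde OR$. Fix $\Omega$, noting that $\|\Omega\|\le1$. Integrating $\tilde h$ first, we obtain
$$
\begin{aligned}
E\exp(h^T\Omega\tilde h)&\le E\exp\big\{\|\Omega\|\|\nu\|^2+g^TH\Omega\nu+b\|\Omega\|^2(\|\nu\|^2+b\|g\|^2)\big\}\\
&\le\exp\big\{C\|\Omega\|\|\nu\|^2+C\Delta^2\|\Omega\|^2\big\}.
\end{aligned}
$$
Consequently
$$
1+\chi^2\le E\exp\{C\|\mu\|^2\|\Omega\|+C(N+1)\Delta^2\|\Omega\|^2\}.
$$
The matrix $\Omega$ is a corner of bounded size of a Haar matrix, so $\sqrt r\|\Omega\|$ is uniformly sub-Gaussian. Since $\|\mu\|^2=o(\sqrt r)$ and $(N+1)\Delta^2=o(r)$, the bound tends to one. Both laws thus approach pure noise.

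*Step 2: $(a_{i-1})$ implies $(b_i)$.* If $l=0$ the two laws coincide, so let $l\ge1$. The observed direction $O\gamma$ is uniform under both laws. Rotate it to the first coordinate axis. The other rotated columns are then independent of this direction.

Write $m_j=\gamma^TA^j\gamma$, $Q=I-\gamma\gamma^T$ and $a=QA\gamma$. The first row $w$ of the rotated sample has law $N\{0,(1+\Delta m_1)I_l\}$. By Pinsker's inequality, the TV between its two possible laws is at most
$$
C\sqrt N\Delta\,|m_1-m_1'|=C\sqrt{r\epsilon}\,|m_1-m_1'|\to0 .
$$

Now condition on $w$, and rotate the columns so that $w$ points along the first axis. By Gaussian regression, the remaining rows have law $\mathcal L(\bar\mu,\bar A)$, with one dimension and one centered column fewer. Here, on $\gamma^\perp$,
$$
\bar\mu=\frac{\|w\|\Delta}{1+\Delta m_1}\,a,\qquad
\bar A=QAQ-\frac{\Delta}{1+\Delta m_1}\,aa^T .
$$
The matrix $\bar A$ is a Schur complement of $A+\Delta^{-1}\gamma\gamma^T$. So $0\preceq\bar A\preceq QAQ$, and the bounds on rank and norm persist.

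We check the conditions of $(a_{i-1})$, using the same $w$ in both laws. Since $\|w\|^2\Delta^2=O_P(r\epsilon)$,
$$
\|\bar\mu\|^2=O_P(r\epsilon)\,\|A\gamma\|^2 ,
$$
and likewise for $\bar\mu'$. This gives both size conditions.

Expanding $Q$ and $a$ shows that $a^T\bar A^ja/(1+\Delta m_1)^2$ is a fixed polynomial in $m_1,\dots,m_{j+2}$, $\Delta$ and $(1+\Delta m_1)^{-1}$. All these arguments are bounded. So for $j<2(i-1)$ and $\epsilon\le1$,
$$
\epsilon^{j/2}\,|\bar\mu^T\bar A^j\bar\mu-\bar\mu'^T\bar A'^j\bar\mu'|
\le O_P(r)\sum_{t=1}^{j+2}\epsilon^{t/2}|m_t-m_t'|=o_P(\sqrt r).
$$
By $(a_{i-1})$, the expected conditional TV tends to zero. This proves $(b_i)$.

*Step 3: $(b_i)$ implies $(a_i)$.* Split $y$ along a subspace of bounded dimension that contains $\mu$ and the range of $A$. Use the same dimension for both laws. Then $\|y\|^2$ is the sum of a chi-squared variable with $r-O(1)$ degrees of freedom and an independent term
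$$\|\mu\|^2+O_P(\|\mu\|+1)=\|\mu\|^2+o_P(\sqrt r).$$
The chi-squared density is unimodal with maximum $O(r^{-1/2})$, so a shift of size $o(\sqrt r)$ changes its law by $o(1)$ in TV. By the condition with $j=0$, we can therefore couple $y$ and $y'$ so that $\|y\|=\|y'\|$ with probability tending to one.

Given $y$, the data are equivalent to $\|y\|$ together with a draw from $\mathcal L^*(y/\|y\|,A)$. We have $\|y\|^2/r\to1$ in probability, and
$$
y^TA^jy=\mu^TA^j\mu+o_P(\sqrt r)\quad(j\ge1),\qquad \|Ay\|^2\le C\|\mu\|^2+O_P(1).
$$
The same holds for the primed quantities. Thus the conditions of $(b_i)$ hold in probability for $y/\|y\|$ and $y'/\|y'\|$. Convexity of TV proves $(a_i)$. ∎

#### C.3 The case $I_2(d)\to0$ and $\epsilon\to0$

Let $z_0,\dots,z_{2d}$ be orthonormal, and put $\pi_i=2^{1-2d}\binom{2d}{i}$. Define
$$
\gamma=\sum_{i\text{ odd}}\sqrt{\pi_i}\,z_i,\qquad A=\sum_{i\text{ odd}}i\,z_iz_i^T, \tag{7}
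$$
and define $\gamma'$ and $A'$ by the same sums over even $i$. Both vectors have unit length. The identity $\sum_i(-1)^i\binom{2d}{i}i^j=0$ for $j<2d$ gives
$$
\gamma^TA^j\gamma=\gamma'^TA'^j\gamma',\qquad0\le j<2d .
$$

Fix $v$ to be a coordinate vector. For the null prior, insert $(O\gamma,OAO^T)$ in (6), with $O$ Haar. For the alternative prior, use the primed pair. The envelopes have dimensions $\rho-1+d=u$ and $u+1$. Both are $(\Delta,2^{-u})$-resolved, and $\Sigma$ is the identity on their complements. By Proposition 1, the second prior is supported on the alternative.

If $\epsilon^d=o(r^{-1/2})$, reveal $\theta$ and subtract it from the data. The resulting laws are $\mathcal L^*(\gamma,A)$ and $\mathcal L^*(\gamma',A')$, with $l=N$, and $(b_d)$ applies. This proves the last assertion of the theorem. It also covers $I_2(d)\to0$ when $\tau^2/r$ is bounded below.

Along a further subsequence, the only other possibility is $\tau^2=o(r)$. The laws are then $\mathcal L(\tau\gamma,A)$ and $\mathcal L(\tau\gamma',A')$, with $l=N-1$. The condition $I_2(d)\to0$ reads $\epsilon^d\tau^2=o(\sqrt r)$, and $(a_d)$ applies. ∎

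### D. Proof of Corollary 1

By Lemma 1, each $u<\rho$ is rejected with probability at least $1-\alpha$. For $\rho\le u<u_k$ we have $I_2(u-\rho+1)\ge I_2(u_k-\rho)$, so Proposition 1 and Theorem 1(ii) give the same conclusion. If $u_k<\bar u$, Theorem 1(i) applies at $u=u_k$. A union bound proves (i). Part (ii) is Theorem 2 with $u=u_k-1$. ∎

### E. Proof of Theorem 3

Use the null prior built from (7), and condition on $\theta$. Then $\mathcal W$ is a uniformly distributed subspace of dimension $u-\rho$ in $\operatorname{span}(\theta)^\perp$.

Compare the joint law of the parameters and data with a reference law that has the same prior but standard normal noise. Their Kullback–Leibler divergence is
$$
\tfrac N2\{\operatorname{tr}(\Delta A)-\log\det(I+\Delta A)\}\le CN\Delta^2 .
$$
Under the reference law, $\widehat P$ is independent of $\mathcal W$. Given $\widehat P$, the quantity $\|\widehat PP_{\mathcal W}\|_F^2$ is a sum of at most $u^2$ squared inner products of fixed unit vectors with uniform unit vectors in dimension $r-\rho\ge r/2$. Hence $\exp(cr\|\widehat PP_{\mathcal W}\|_F^2)$ has reference expectation at most $2$, for some $c=c(u)>0$.

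The entropy duality inequality gives, under the actual law,
$$
cr\,E\|\widehat PP_{\mathcal W}\|_F^2\le CN\Delta^2+\log2 .
$$
This bounds the prior average, so the bound holds for at least one parameter in the support of the prior. ∎
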